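# The Exact Worst-Case Leakage of Single-Letter Coding in Secure Distributed Source Coding with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much total secrecy can be lost by the inner bound of Salimi, Salmasizadeh and Aref for secure distributed source coding. Two senders describe finite-alphabet memoryless sources $A$ and $C$ losslessly to a receiver with side information $B$. An eavesdropper with her own side information hears one link at a time. Let $L$ be the least sum of the two leakage rates when the link rates are unconstrained, let $L_1$ be the sum given by the inner bound, and let $h=H(A,C|B)$. A new single-letter outer bound gives
$$L_1\le \inf_{m=0,1,2,\dots}\left(\frac m2L+2^{-m}h\right),$$
and we construct sources with large alphabets that approach equality for all $0<L\le h$. Hence the inner bound misses the optimal sum of equivocations by at most $h/4$, and the constant $1/4$ is sharp. It can also leak arbitrarily many bits per symbol from a source whose optimal leakage is arbitrarily small. The same worst case holds for its $n$-letter extension, for each fixed $n$.

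## 1 Introduction

When correlated observations are compressed at separate nodes, the Slepian-Wolf theorem [2] tells how many bits must be sent. It does not tell how many of them are new to an eavesdropper. If she has side information, a sender can reduce the leakage by first describing features of the source that she almost knows and the receiver does not.

For one sender, the best such description is given by a single auxiliary random variable [3]. With two senders, the two descriptions should also complement each other, since both senders pay for information that reaches the receiver twice. Salimi, Salmasizadeh and Aref [1] studied this problem with one equivocation for each sender. Their inner and outer bounds both contain a trade-off between the two equivocations, and the bounds do not meet.

In this paper, we ask by how much an arbitrary code can improve the sum of equivocations in that inner bound. We answer exactly, in terms of the optimal leakage and the Slepian-Wolf sum rate.

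### 1.1 Related Works

Prabhakaran and Ramchandran [3] found the minimum leakage for one sender. Luh and Kundur [4] treated two tapped links when the eavesdropper has no side information. Gündüz, Erkip and Poor [5] gave bounds for an informed eavesdropper on one fixed link. Villard and Piantanida [6] then found the exact region of that problem, in which there is one equivocation and the receiver has no side information of his own. Bounds for related models with remote sources appear in [7] and [8]. We know of no earlier result that determines the worst-case leakage of the inner bound of [1].

Our proofs borrow several ideas. The converse follows the greedy analysis of submodular covering [9], and uses the Csiszár-Körner identity [10] and an inequality of Han's type [11]. The example uses a system of sets that is covered cheaply only by a complementary pair. Lund and Yannakakis [12] introduced such systems to prove hardness of set cover, and Feige [13] extended them to more parts. Our block code sends modular sums, as in Körner and Marton [14]. It works because the senders observe nearly identical components over a bounded block. Gains from identical and nearly identical components in lossy coding were found by Wagner, Kelly and Altuğ [15] and by Shirani and Pradhan [16].

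### 1.2 Our Contribution

We give a single-letter outer bound on the sum of equivocations for every finite-alphabet memoryless source. It limits the leakage of the inner bound of [1] to an explicit function of $L$ and $h$. We then show that no smaller function is valid. The extremal sources need growing alphabets, and we do not determine the worst case for a fixed alphabet.

Section 2 describes the model. The outer bound and its tightness are stated in section 3 as theorems 1 and 2. Section 4 treats the additive gap, nearly perfect secrecy, conditionally independent sources and more than two senders. Section 5 concludes, and the main proofs are in the appendix.

## 2 Model

Alice, Charlie, Bob and Eve observe $A^N$, $C^N$, $B^N$ and $E^N$, respectively. The letters are i.i.d. with law $P_{ABCE}$ on finite alphabets. Logarithms are to base 2, and $h=H(A,C|B)$.

***Definition 1***: A code consists of encoders $F_A=f_A(A^N)$ and $F_C=f_C(C^N)$, which may use independent private randomness, and a decoder that estimates $(A^N,C^N)$ from $(F_A,F_C,B^N)$. As in [1], $(R_A,R_C,\Delta_A,\Delta_C)$ is achievable if for every $\varepsilon>0$ some code has rates at most $R_A+\varepsilon$ and $R_C+\varepsilon$, error probability below $\varepsilon$, and
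$$H(A^N|F_A,E^N)\ge N(\Delta_A-\varepsilon),\qquad H(C^N|F_C,E^N)\ge N(\Delta_C-\varepsilon).$$

***Definition 2***: The total leakage of a quadruple is $H(A|E)+H(C|E)-\Delta_A-\Delta_C$. The optimal leakage $L$ is its infimum over all achievable quadruples.

***Definition 3***: A pair $(U,V)$ of finite random variables is admissible if the joint law is $p(a,b,c,e)p(u|a)p(v|c)$. For $0\le\theta\le1$, let
$$\Lambda(\theta)=\inf_{U,V}\big\{I(A;U|E)+I(C;V|E)+\theta H(A,C|U,V,B)\big\}.\tag{1}$$
The expression in braces at $\theta=1$ is called the value of the pair, and $L_1=\Lambda(1)$. Similarly, $nL_n$ is the infimum of the values of admissible pairs for the source $(A^n,B^n,C^n,E^n)$.

By the support lemma, it suffices to take $|\mathcal U|\le|\mathcal A|$ and $|\mathcal V|\le|\mathcal C|$ in (1). The sum constraint of the inner bound [1, equation (6)] is
$$\Delta_A+\Delta_C\le\max_{U,V}\{I(A,C;U,V,B)+I(A;C)-I(A;U,E)-I(C;V,E)\}.$$
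Its right side equals $H(A|E)+H(C|E)-L_1$. Thus $L_1$ is the total leakage of that bound, with or without time sharing, and $L_n$ is the total leakage of its $n$-letter extension.

***Lemma 1***: We have $L=\inf_nL_n=\lim_nL_n$. If $U$ and $V$ are functions of $A^n$ and $C^n$, their value divided by $n$ is an achievable total leakage with deterministic encoders and $R_A+R_C=h$.

Taking $U$ and $V$ constant shows that $0\le L\le L_1\le h$.

## 3 Worst-Case Leakage of Single-Letter Coding

For $x,y\ge0$, define
$$\varphi(x,y)=\inf_{m=0,1,2,\dots}\left(\frac m2x+2^{-m}y\right).\tag{2}$$
For $0<x\le y$, this is the piecewise linear function of $x$ that equals $(m+2)2^{-m-1}y$ at $x=2^{-m}y$.

***Theorem 1 (outer bound)***: For every source and every $0\le\theta\le1$, all achievable quadruples satisfy
$$\Delta_A+\Delta_C\le H(A|E)+H(C|E)-2\big[\Lambda(\theta)-\Lambda(\theta/2)\big].\tag{3}$$
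Consequently,
$$L_1\le\varphi(L,h).\tag{4}$$

***Theorem 2 (tightness)***: Let $0<\lambda\le h$, $\varepsilon>0$ and an integer $n_0\ge1$ be given. There is a finite-alphabet source with $H(A,C|B)=h$ such that
$$|L-\lambda|\le\varepsilon\qquad\text{and}\qquad L_n\ge\varphi(\lambda,h)-\varepsilon\quad\text{for all }n\le n_0.\tag{5}$$
On this source, total leakage at most $\lambda+\varepsilon$ is achievable with deterministic encoders and $R_A+R_C=h$.

We outline the ideas here and give the proofs in the appendix.

The two messages of a reliable code remove all of Bob's uncertainty, whatever he already knows. So a randomly chosen one of them removes at least half of it on average, at an average cost of $L/2$. One message alone can be replaced by a single-letter description. Theorem 1 repeats this step $m$ times and sends the remainder by binning.

In the source of theorem 2, each sender holds a pointer and many long strings, called items. Sending an item leaks about $\lambda/2$ bits. Bob is occasionally missing one long string, which any given item reveals with probability $1/2$. A complementary pair, made of one item from each sender, always reveals it. The two pointers determine which pairs are complementary.

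A single-letter scheme can select such a pair only by disclosing the pointers, which is expensive. Otherwise $m$ items leave Bob with uncertainty about $2^{-m}h$. A block code selects items by the sum of the pointers in the block, so each sender discloses only one pointer's worth of information per block.

The two theorems determine all relations among $h$, $L$ and $L_1$.

***Corollary 3.1***: The closure of the set of triples $(L,h,L_1)$ over all finite-alphabet sources is
$$\{(x,y,z):\ 0\le x\le y,\ \ x\le z\le\varphi(x,y)\}.$$

This set is closed, and it contains every triple by (4). For the reverse inclusion, append to $A$ two fresh independent variables $W_1$ and $W_2$, and give $W_2$ to Eve as well.

Appending $W_1$ increases every $L_n$ by $H(W_1)$, because
$$I(A,W_1;U|E)+H(A,W_1,C|U,V,B)=I(A;U|E)+H(A,C|U,V,B)+H(W_1).$$
Appending $W_2$ leaves every $L_n$ unchanged. Indeed, replacing $U$ by $(U,W_2)$ does not increase the value, and the new pair is admissible for the source without $W_2$, with the same value. Conversely, any pair for that source can be extended in this way.

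Now write $z=s\varphi(x,y)+(1-s)x$ with $0\le s\le1$. Start from theorem 2 with parameters $(sx,sy)$, or from a constant source if $s=0$; when $x=0$, take $s=0$. Choosing $H(W_1)=(1-s)x$ and $H(W_2)=(1-s)(y-x)$ gives triples that approach $(x,y,z)$.

## 4 Special Cases

***Case 1. The largest additive gap***: The difference $L_1-L$ is the amount by which the inner bound misses the optimal $\Delta_A+\Delta_C$.

***Corollary 4.1***: For each fixed $n$, the supremum of $(L_n-L)/h$ over finite-alphabet sources with $h>0$ is $1/4$.

The upper bound follows from $L_n\le L_1$ and the term $m=2$ in (4). The lower bound is theorem 2 with $\lambda=h/2$, since $\varphi(h/2,h)=3h/4$.

***Case 2. Perfect and nearly perfect secrecy***: The inner bound is exact when $L=0$, but it gives no uniform guarantee when $L$ is merely small.

***Corollary 4.2***: We have $L=0$ if and only if $L_1=0$. If $L>0$, then
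$$L_1\le L\left(1+\tfrac12\log\frac hL\right),\tag{6}$$
and the coefficient $1/2$ cannot be reduced. For every $\varepsilon>0$ and $n_0$, some finite-alphabet source has $L\le\varepsilon$ and $L_n\ge1/\varepsilon$ for all $n\le n_0$.

The first claim follows from $\varphi(0,h)=0$. For $0<x\le y$, write $m=\log(y/x)+f$. The term in (2) becomes $\frac x2\log(y/x)+x(f/2+2^{-f})$. The function $f/2+2^{-f}$ is at most 1 on $[0,1]$, which gives (6). It is positive for all real $f$, so $\varphi(x,y)\ge\frac x2\log(y/x)$. Theorem 2 with small $\lambda$ and large $h$ gives the remaining claims.

***Case 3. Sources independent given Eve's side information***: An unbounded ratio $L_1/L$ requires correlation between the senders that remains after conditioning on $E$.

***Corollary 4.3***: If $A-E-C$ is a Markov chain, then $L_1\le2L$, whatever the side information $B$.

***Case 4. More than two senders***: Suppose that $d\ge2$ senders encode separately and Eve hears one link at a time. Let $h$ be the joint entropy of the $d$ sources given $B$. Define $L$ and $L_n$ as before, with $d$ leakage terms and $d$ auxiliary variables.

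***Corollary 4.4***: Inequality (4) and theorem 2 hold for $d$ senders with $\varphi$ replaced by
$$\varphi_d(x,y)=\inf_{m=0,1,2,\dots}\left(\frac md x+\Big(1-\frac1d\Big)^my\right).$$
The supremum of $(L_1-L)/h$ is $(1-1/d)^d$, which tends to $1/e$ as $d$ grows.

The last two corollaries are proved in the appendix.

## 5 Conclusion

We found the worst-case total leakage of the inner bound of [1], over finite-alphabet sources and with unconstrained link rates. Its excess over the optimum is at most a quarter of the Slepian-Wolf sum rate, and its ratio to the optimum is at most logarithmic in $h/L$. Both limits are approached, using deterministic codes of minimum sum rate. Extending the bound to a fixed number of letters does not change the worst case.

Three questions remain for future work: the worst case at given alphabet sizes, the worst case under a separate rate limit on each link, and the best constant in corollary 4.3.

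## Appendix: Proofs

We use two standard facts.

First, let $F$ and $G$ be generated from $A^n$ and $C^n$ by channels whose randomness is independent of each other and of $(A^n,C^n,Y^n)$. Then
$$I(F,G;A^n,C^n|Y^n)\le I(F;A^n|Y^n)+I(G;C^n|Y^n),\tag{7}$$
because the left side equals $H(F,G|Y^n)-H(F|A^n)-H(G|C^n)$.

Second, let $(W_i,Y_i,E_i)$ be i.i.d., let $F-W^n-(Y^n,E^n)$ be a Markov chain, and put $T_i=(F,E^{i-1},Y_{i+1}^n)$. Then $T_i-W_i-(Y_i,E_i)$ is a Markov chain, and
$$I(F;W^n|E^n)-I(F;W^n|Y^n)=\sum_{i=1}^n\big[I(T_i;W_i|E_i)-I(T_i;W_i|Y_i)\big].\tag{8}$$
This is the identity of [10]. The left side is $I(F;Y^n)-I(F;E^n)$. The $i$th summand is $I(F;E^{i-1},Y_i^n)-I(F;E^i,Y_{i+1}^n)$, so the sum telescopes.

### Proof of Lemma 1

Fix an admissible pair. Alice generates $U^N$ letter by letter and sends it with a bin index of $A^N$ of rate $H(A|U,V,B)+\varepsilon$. Charlie sends $V^N$ with a bin index of $C^N$ of rate $H(C|A,U,V,B)+\varepsilon$. Bob decodes by the Slepian-Wolf theorem. A bin index leaks at most its length, so the total leakage is at most the value of the pair plus $2\varepsilon$.

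If $U$ and $V$ are functions of the sources, replace $U^N$ and $V^N$ by bin indices of rates $H(U|B)+\varepsilon$ and $H(V|U,B)+\varepsilon$. This does not increase the leakage, and the four rates sum to $h+4\varepsilon$.

The same constructions apply to blocks of $n$ letters, so $L\le L_n$. Conversely, the messages of any code form an admissible pair for $N$ letters, and Fano's inequality gives $L\ge\inf_nL_n$. Finally, $nL_n$ is subadditive, so the infimum is a limit. ∎

### Proof of Theorem 1

***Lemma 2***: Let $(A_i,Y_i,E_i)$ be i.i.d., let $F-A^n-(Y^n,E^n)$ be a Markov chain, and let $0\le\theta\le1$. There is a channel $p(t|a)$ such that
$$I(T;A|E)-\theta I(T;A|Y)\le\frac1n\big[I(F;A^n|E^n)-\theta I(F;A^n|Y^n)\big].$$

*Proof.* Let $D$ contain each index independently with probability $\theta$, independently of all other variables. Put $\hat Y_i=(Y_i,*)$ for $i\in D$ and $\hat Y_i=(Y_i,A_i)$ otherwise.

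For a set $s$ not containing $i$, the quantity
$$I(F;A_i|A_s,Y^n)=H(A_i|Y_i)-H(A_i|F,A_s,Y^n)$$
is nondecreasing in $s$. The chain rule therefore gives
$$I(F;A^n|\hat Y^n)\ge\mathbb E\sum_{i\in D}I(F;A_i|A^{i-1},Y^n)=\theta I(F;A^n|Y^n).$$
Apply (8) with $W=A$ and with $\hat Y$ in place of $Y$. Since $I(T_i;A_i|\hat Y_i)=\theta I(T_i;A_i|Y_i)$, the index with the smallest summand gives the required channel. ∎

Fix an admissible pair $(U,V)$ and put
$$Y=(U,V,B),\qquad c=I(A;U|E)+I(C;V|E),\qquad g=H(A,C|Y).$$
Let $(F,G)$ be an admissible pair for $n$ letters, with value $\Gamma$. Generate $Y^n$ letter by letter with randomness independent of that used for $(F,G)$. By (7),
$$ng\le I(F;A^n|Y^n)+I(G;C^n|Y^n)+H(A^n,C^n|F,G,B^n).\tag{9}$$
Apply lemma 2 to $F$ and to $G$, obtaining $T$ from $A$ and $T'$ from $C$. Adding the two inequalities and using (9) and $\theta\le1$ gives
$$I(T;A|E)-\theta I(T;A|Y)+I(T';C|E)-\theta I(T';C|Y)\le\Gamma/n-\theta g.\tag{10}$$

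Generate $T$ and $T'$ with fresh randomness. The pair $((U,T),V)$ is admissible, and
$$I(A;U,T|E)\le I(A;U|E)+I(A;T|E),\qquad H(A,C|Y,T)=g-I(T;A|Y).$$
Hence
$$\Lambda(\theta)\le c+\theta g+I(T;A|E)-\theta I(T;A|Y).$$
The pair $(U,(V,T'))$ gives the corresponding inequality for $T'$. Averaging the two and using (10), we obtain
$$\Lambda(\theta)\le c+\frac\theta2g+\frac\Gamma{2n}.$$
Take the infimum over $(U,V)$, $n$ and $(F,G)$. By lemma 1,
$$\Lambda(\theta)\le\Lambda(\theta/2)+L/2,\tag{11}$$
which is (3). Applying (11) $m$ times gives $L_1\le mL/2+\Lambda(2^{-m})$. Constant auxiliary variables give $\Lambda(2^{-m})\le2^{-m}h$, and (4) follows. ∎

### Proof of Theorem 2

Steps 1 to 7 treat $n_0=1$, and step 8 removes this restriction.

**Step 1. The source.** Put $\ell=\lambda/2$. Take positive integers $K,b,t$ with $4\log K\ge h$, $b\ge K\ell$ and $t\ge h$, and put
$$\gamma=K\ell/b,\qquad\delta=h/t.$$
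Generate the following four objects independently.

- A triple $(J,Z,Z')$, where $J$ is Bernoulli($\delta$). Given $J=0$, the pointers $Z$ and $Z'$ are equal and uniform on $\mathbb Z_K$. Given $J=1$, they are independent and uniform on $\mathbb Z_K$.
- Items $X=(X_k)_{k\in\mathbb Z_K}$ and $X'=(X'_k)_{k\in\mathbb Z_K}$, all independent and uniform on $\{0,1\}^t$.
- A uniformly random function $\chi:\mathbb Z_K\to\{0,1\}$.
- A uniform string $S\in\{0,1\}^t$.

Alice's item $k$ is *masked* if $J=1$ and $\chi(k-Z)=1$. Charlie's item $k$ is masked if $J=1$ and $\chi(k-Z')=0$. Let $\tilde X$ and $\tilde X'$ be obtained by adding $S$ modulo 2 to every masked item. Define
$$A=(Z,X),\qquad C=(Z',X'),\qquad B=(J,Z,Z',\chi,\tilde X,\tilde X').$$
If $J=0$, Bob knows both sources. If $J=1$, exactly $K$ items are masked, $S$ is independent of $B$, and $S$ and $(A,C)$ determine each other given $B$. Thus $H(A,C|B)=\delta t=h$.

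Eve observes $E=(E_A,E_C)$, obtained from $X$ and $X'$ by independent uses of the following channel. With probability $1-\gamma$, it outputs all $K$ items. Otherwise it chooses $k$ uniformly and outputs $k$, all items except item $k$, and a list of $2^b$ strings. The list contains item $k$ at a uniformly random position, and its other entries are independent and uniform. For each $k$,
$$H(X_k|E)\le\gamma b/K=\ell,\tag{12}$$
and likewise for $X'_k$.

**Step 2. A block code.** For $r$ letters, let $\sigma=\sum_iZ_i$ and $\sigma'=\sum_iZ'_i$ in $\mathbb Z_K$. Writing $X_{i,k}$ for item $k$ of letter $i$, put
$$U=(\sigma,X_{1,\sigma},\dots,X_{r,\sigma}),\qquad V=(\sigma',X'_{1,\sigma'},\dots,X'_{r,\sigma'}).$$
The pointers are independent of the items and of Eve's observations. By (12), each of $H(U|E^r)$ and $H(V|E^r)$ is at most $\log K+r\ell$.

If $i$ is the only index with $J_i=1$, then $\sigma-Z_i=\sigma'-Z'_i$. Exactly one of the two transmitted items of letter $i$ is then masked, and Bob recovers $S_i$. So letter $i$ remains uncertain only if $J_i=J_j=1$ for some $j\ne i$. Bob observes this event, and its probability is at most $r\delta^2$. Hence $H(A^r,C^r|U,V,B^r)\le r^2\delta^2t$. The value per letter of this deterministic pair is at most
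$$\lambda+\frac{2\log K}r+\frac{rh^2}t.\tag{13}$$

**Step 3. The leakage of a single-letter description.** From now on, $(U,V)$ is an arbitrary admissible pair for one letter. Let $p(u|x)$ be the conditional law of $U$ given $X$, and let $X_{-k}$ denote all of Alice's items except item $k$. Define
$$\rho_k=\frac{p(U|X)}{p(U|X_{-k})},\qquad\Sigma=\{k:\rho_k\ge2^b\}.$$
The random set $\Sigma$ is a function of $(U,X)$, and $\mathbb E[1/\rho_k]\le1$. Define $\Sigma'$ from $(V,X')$ in the same way. We claim that
$$I(A;U|E)\ge I(Z;\Sigma)+\ell\,\mathbb E|\Sigma|-2\gamma.\tag{14}$$

The variable $E_C$ is independent of $(A,U,E_A)$, and $(U,Z)-X-E_A$ is a Markov chain. Therefore
$$I(A;U|E)=I(X;U|E_A)+I(Z;U|X).$$
Since $Z$ is independent of $X$, the last term equals $I(Z;U,X)\ge I(Z;\Sigma)$.

The first term is $-\mathbb E\log[p(U|E_A)/p(U|X)]$, and only outputs containing a list contribute to it. Condition on the event that the list concerns item $k$. This event has probability $\gamma/K$ and is independent of $(U,X)$. Given $E_A$, the true position in the list $y_1,\dots,y_{2^b}$ is uniform, so
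$$p(U|E_A)=2^{-b}\sum_jp(U|X_{-k},X_k=y_j).$$
Averaging over the false entries, the mean of $p(U|E_A)/p(U|X)$ given $(U,X)$ is at most
$$2^{-b}+1/\rho_k\le2^{-b\mathbf 1\{k\in\Sigma\}}(2+1/\rho_k).$$
By Jensen's inequality, applied twice, the conditional contribution is at least
$$b\Pr(k\in\Sigma)-\mathbb E\log(2+1/\rho_k)\ge b\Pr(k\in\Sigma)-2.$$
Multiplying by $\gamma/K$ and summing over $k$ proves (14). The same bound holds for Charlie.

**Step 4. Items outside $\Sigma$ remain nearly unknown.** We claim that
$$H(X|U,\Sigma,X_\Sigma)\ge t(K-\mathbb E|\Sigma|)-K(b+K).\tag{15}$$
If $k\notin\Sigma$, Bayes' rule gives $p(X_k|U,X_{-k})=2^{-t}\rho_k<2^{b-t}$. Since $\Sigma$ is a function of $(U,X)$,
$$p(X_k|U,X_{-k},\Sigma)=\frac{p(X_k|U,X_{-k})}{p(\Sigma|U,X_{-k})}.$$
For each value of $\Sigma$, apply the chain rule and then condition each term on all the other items. This gives
$$\begin{aligned}
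H(X|U,\Sigma,X_\Sigma)&\ge\mathbb E\sum_{k\notin\Sigma}\log\frac1{p(X_k|U,X_{-k},\Sigma)}\\
&\ge(t-b)(K-\mathbb E|\Sigma|)-\sum_kH(\Sigma|U,X_{-k}).
\end{aligned}$$
Since $H(\Sigma)\le K$, this proves (15). Again the same bound holds for Charlie.

**Step 5. Bob's remaining uncertainty.** In steps 5 and 6, all probabilities and entropies are conditioned on $J=1$. This does not change the law of $(A,U)$ or the law of $(C,V)$. It makes $(A,U)$, $(C,V)$, $\chi$ and $S$ mutually independent. Put
$$M=|\Sigma|+|\Sigma'|,\qquad\Omega=(U,Z,\Sigma,X_\Sigma,\ V,Z',\Sigma',X'_{\Sigma'},\ \chi).$$
Conditioning on a pointer lowers an entropy by at most $\log K$. So (15) and independence give
$$H(\tilde X,\tilde X'|\Omega,S)=H(X,X'|\Omega)\ge t(2K-\mathbb EM)-\kappa,\tag{16}$$
where $\kappa=2K(b+K)+2\log K$ does not depend on $t$.

Let $\mathcal N$ be the event that no item of Alice in $\Sigma$ and no item of Charlie in $\Sigma'$ is masked. This event is determined by $\Omega$. Given $\Omega$, the strings $\tilde X_\Sigma$ and $\tilde X'_{\Sigma'}$ are functions of $S$, and on $\mathcal N$ they are constant. The other $2K-M$ strings have $t$ bits each. Hence
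$$H(\tilde X,\tilde X'|\Omega)\le t(2K-\mathbb EM)+t\big(1-\Pr(\mathcal N)\big).\tag{17}$$
Since $S$ is independent of $\Omega$, inequalities (16) and (17) give
$$H(S|U,V,B)\ge H(S|\Omega,\tilde X,\tilde X')\ge t\Pr(\mathcal N)-\kappa.\tag{18}$$

**Step 6. The cost of complementary items.** The event $\mathcal N$ says that $\chi=0$ on $\Sigma-Z$ and $\chi=1$ on $\Sigma'-Z'$. Given these two sets, its probability is $2^{-M}$ if they are disjoint and zero otherwise. They meet exactly when $Z-Z'$ lies in the difference set $\Sigma-\Sigma'$. Thus
$$\Pr(\mathcal N)=\mathbb E2^{-M}-\tfrac14\mathbb Ew,\qquad w=4\cdot2^{-M}\,\mathbf 1\{Z-Z'\in\Sigma-\Sigma'\}.\tag{19}$$
The indicator vanishes unless $M\ge2$, so $0\le w\le1$.

Let $\tilde{\mathbb E}$ denote expectation when $Z$ is uniform and independent of $(\Sigma,\Sigma',Z')$, whose law is unchanged. Since $j2^{-j}\le1/2$ for integers $j\ge0$,
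$$\tilde{\mathbb E}w\le\frac4K\,\mathbb E\big[2^{-M}|\Sigma||\Sigma'|\big]\le\frac1K.$$
By convexity, $K^w\le1+(K-1)w$, so $\tilde{\mathbb E}K^w\le2$. The relative entropy of the true law with respect to this product law is $I(Z;\Sigma,\Sigma',Z')=I(Z;\Sigma)$. The variational inequality $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Q2^f$, with $f=w\log K$, now gives
$$\mathbb Ew\le\frac{I(Z;\Sigma)+1}{\log K}.\tag{20}$$

**Step 7. Choice of parameters.** Under the original law, $H(A,C|U,V,B)=\delta H(S|U,V,B,J=1)$. The quantities $\mathbb EM$ and $I(Z;\Sigma)$ are the same with and without conditioning on $J=1$. By (14), its counterpart for Charlie, and (18)–(20), the value of $(U,V)$ is at least
$$\mathbb E\big[\ell M+h2^{-M}\,\big|\,J=1\big]+\Big(1-\frac h{4\log K}\Big)I(Z;\Sigma)-\eta,$$
where
$$\eta=\frac h{4\log K}+\frac{4K\ell}b+\frac{h\kappa}t.$$
The first term is at least $\varphi(\lambda,h)$, and the second is nonnegative. Hence
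$$L_1\ge\varphi(\lambda,h)-\eta.\tag{21}$$

Choose first $K$, then $b$, then $t$ large, and let $r=\lceil\sqrt t\rceil$. We can make $\eta\le\varepsilon/2$ and make (13) at most $\lambda+\varepsilon$. By lemma 1, total leakage $\lambda+\varepsilon$ is achievable with deterministic encoders of sum rate $h$.

Since $0<\lambda\le h$, the infimum defining $\varphi(\lambda,h)$ is attained at some $m\ge1$. For this $m$, inequalities (21) and (4) give $m\lambda/2-\eta\le mL/2$. So $L\ge\lambda-\varepsilon$, and the theorem holds for $n_0=1$.

**Step 8. Any fixed number of letters.** Given a source $P$ and $0<\beta<1$, let $P_\beta$ draw a letter from $P$ with probability $\beta$ and otherwise show all four terminals a new blank symbol. Everyone knows the positions of the blanks, so the auxiliary channels can be optimized separately for each pattern. If $\nu$ is binomial with parameters $(n,\beta)$, then
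$$nL_n(P_\beta)=\mathbb E[\nu L_\nu(P)],\tag{22}$$
where the term $\nu=0$ is zero. The same identity holds when only deterministic pairs are allowed.

Letting $n\to\infty$ shows that $L(P_\beta)=\beta L(P)$, and likewise for the limit over deterministic pairs. The entropy $H(A,C|B)$ is also multiplied by $\beta$. Keeping only $\nu=1$ in (22) gives
$$L_n(P_\beta)\ge\beta(1-\beta)^{n-1}L_1(P).$$
Choose $\beta$ with $n_0\beta h\le\varepsilon/2$, and let $P$ be the source of step 7 for the parameters $\lambda/\beta$, $h/\beta$ and $\varepsilon/2$. Since $\varphi$ is homogeneous and $\varphi(\lambda,h)\le h$, the source $P_\beta$ satisfies (5). The claim about deterministic encoders follows from lemma 1. ∎

*Remark.* On the source of step 7, theorem 1 determines $L$ to within $\varepsilon$, while the outer bound of [1] is nearly void at large link rates. Here $H(A|B,C)=H(C|A,B)=2^{-K}h$. So the maxima in [1, equations (12), (13)] are at least $H(A|E)-2^{-K}h$ and $H(C|E)-2^{-K}h$. The right side of [1, equation (16)] is $H(A)+H(C)-h$, which exceeds $H(A|E)+H(C|E)$ for large $t$.

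### Proof of Corollary 4.3

Let $(F,G)$ be admissible for $n$ letters, with value $\Gamma$. Put $W=(A,C)$ and $Q_i=(E^{i-1},W_{i+1}^n)$, which is independent of letter $i$. Because $A-E-C$ is a Markov chain, $A^{i-1}$, $C^{i-1}$ and letter $i$ are mutually independent given $Q_i$. So for each value of $Q_i$, the pair $(F,G)$ is admissible for letter $i$, and
$$nL_1\le\sum_i\big[I(A_i;F|E_i,Q_i)+I(C_i;G|E_i,Q_i)\big]+\sum_iH(W_i|F,G,B_i,Q_i).$$

We have $I(A_i;F|E_i,Q_i)=I(A_i;F|E^n,A_{i+1}^n)$, and similarly for $G$. The first sum therefore equals $I(A^n;F|E^n)+I(C^n;G|E^n)\le\Gamma$.

For the second sum, put $T_i=(F,G,E^{i-1},B_{i+1}^n)$. Adding $B_{i+1}^n$ to the conditioning changes nothing, so the $i$th term is at most $H(W_i|T_i,B_i)$. By (8) with $Y=B$, and then (7),
$$\sum_i\big[I(T_i;W_i|E_i)+H(W_i|T_i,B_i)\big]=I(F,G;W^n|E^n)+H(W^n|F,G,B^n)\le\Gamma.$$
Thus $nL_1\le2\Gamma$, and lemma 1 gives $L_1\le2L$. ∎

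### Proof of Corollary 4.4

Lemma 1 and inequality (7) hold for $d$ senders with the same proofs. In the proof of theorem 1, apply lemma 2 to all $d$ messages and average over the $d$ ways of enlarging one auxiliary variable. Inequality (11) becomes $\Lambda(\theta)\le\Lambda((1-1/d)\theta)+L/d$, which gives $L_1\le\varphi_d(L,h)$.

For the example, put $\ell=\lambda/d$ and give each sender $j$ a pointer $Z^{(j)}$ and $K$ items, observed by Eve as before. The pointers are all equal when $J=0$ and independent when $J=1$. Let $\chi$ take independent uniform values in $\{1,\dots,d\}$. Item $k$ of sender $j$ is masked if $J=1$ and $\chi(k-Z^{(j)})=j$.

Steps 2 to 5 hold with $d$ summands in place of two, and with $M=\sum_j|\Sigma_j|$. In step 6, the conditional probability of $\mathcal N$ is $(1-1/d)^M$ when the sets $\Sigma_j-Z^{(j)}$ are pairwise disjoint. Hence
$$\Pr(\mathcal N)\ge\mathbb E(1-1/d)^M-\sum_{j<j'}\mathbb Ew_{jj'},$$
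where $w_{jj'}\in[0,1]$ is $(1-1/d)^M$ times the indicator that the sets of senders $j$ and $j'$ meet. Since $s(1-1/d)^s\le d$ for $s\ge0$, resampling $Z^{(j)}$ independently gives $\tilde{\mathbb E}w_{jj'}\le d^2/K$. As in (20),
$$\mathbb Ew_{jj'}\le\frac{I(Z^{(j)};\Sigma_j)+\log(1+d^2)}{\log K}.$$
For $\log K\ge dh$, the mutual information terms are absorbed by those in (14). Thus $L_1\ge\varphi_d(\lambda,h)-\eta$, where $\eta$ can again be made arbitrarily small. The argument of step 7 gives $L\ge\lambda-d\eta$, and step 8 is unchanged.

Finally, the term $m=d$ gives $\varphi_d(x,h)-x\le(1-1/d)^dh$. At $x=(1-1/d)^dh$, the terms $m=d$ and $m=d+1$ are equal. They are therefore minimal by convexity in $m$, and equality holds. ∎
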